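# A Short Completeness Proof for Macro Actions in Goal POMDPs under Joint Outcome Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a goal POMDP can fold deterministic moves of the fully observable state into macro actions. The completeness theorem of Warnquist, Kvarnström, and Doherty (2013) states that a solvable problem then remains solvable, provided that the choice of moves cannot lead into a dead end. We give a short, self-contained proof that defines a macro policy by one rule and bounds its cost by one telescoping inequality. We read the conditions on actions as conditions on whole outcomes, not on each variable separately, and show that the theorem is false otherwise. If these joint conditions also cover the fully observable variables, the assumption on dead ends can be dropped.

## Introduction

Many planning problems have a state component that is always known, such as the position of a robot (Ong et al. 2010). For goal POMDPs (Bonet and Geffner 2009) in which some actions move this component deterministically, Warnquist, Kvarnström, and Doherty (2013), henceforth WKD, let the planner choose only among the remaining *relevant* actions. A path selection strategy supplies the moves that make such an action available, and the moves and the action together form a *macro action*. Their main result, Theorem 2, says that a policy of finite expected cost still exists if a condition excluding dead ends holds.

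The original argument copies an optimal policy along each observation sequence until the belief is concentrated on the goal. This leaves three difficulties. First, that moment need not come: repeating a unit-cost action that silently reaches the goal with probability 1/2 costs 2 in expectation and never gives certainty. Second, a copy that takes other paths has other outcome probabilities. Third, the copy depends on the history, whereas a policy must be a function of the belief.

We avoid all three by consulting the given policy for only one step at a time. It assigns to each possible state a bounded distance to the goal. The new policy weights each state by its probability, discounted exponentially in that distance, and acts for the heaviest non-goal state. The total weight is at most one, and its expected gain pays for each step. No outside theorem is needed.

The statement requires one correction. WKD write their conditions on actions one variable at a time but use them for whole outcomes. Read one variable at a time, the theorem is false, so we adopt the joint reading. The two readings agree when the next-state and observation variables are conditionally independent given the state and action.

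Under the joint reading, Corollary 1 proves their theorem even without its dead-end condition. Theorem 1 covers the larger class in which the fully observable variables are exempt from the conditions on outcomes. There we use the dead-end condition in the sense that WKD explain in words.

## Problem Formulation

A goal POMDP has finite sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations, an initial belief $b_0$, and probabilities $P(s',z\mid s,a)$ for the next state and observation. Goal states are absorbing. The cost $c(s,a)$ is zero if $s$ is a goal state and positive otherwise. We use *possible* to mean of positive probability.

In belief $b$, action $a$ has expected cost $\bar c(b,a)$ and gives observation $z$ with probability $\tau(b,a,z)$. The next belief $f(b,a,z)$ is given by Bayes' rule:

$$\tau(b,a,z)\,f(b,a,z)(s')=\sum_{s}b(s)\,P(s',z\mid s,a).\tag{1}$$

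A *policy* $\pi$ maps beliefs to actions. Its expected total cost from $b$ is $V_\pi(b)$, and $V^*(b)$ is the optimal cost. A *goal belief* is one in which every possible state is a goal state.

An action is *applicable* in $b$ if it costs nothing there or can change the belief. A policy of finite cost uses only applicable actions in the beliefs it reaches, since it would otherwise repeat one costly step forever.

**Representation.** A state is a pair $(x,h)$. The *node* $x\in\mathcal X$ is the value of the fully observable variables, and the *hidden value* $h$ is the value of the others. Full observability means that every belief reachable from $b_0$ is concentrated on one node. We consider only beliefs concentrated on one node and write $b=(x_b,\mu_b)$, where $\mu_b$ is the distribution of $h$. Beliefs $b$ and $\beta$ are *similar* if $\mu_b$ and $\mu_\beta$ have the same support.

## Preserving Solvability with Macro Actions

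We first state the notions of WKD in their joint form. As in their paper, the actions have already been split so that each has a precondition.

**Definition 1** (FO-Precondition). Each action $a$ is available at the nodes of a set $\mathrm{Pre}(a)$ such that, for all $x,\tilde x\in\mathrm{Pre}(a)$ and all $h$:

1. $(x,h)$ is a goal state iff $(\tilde x,h)$ is one;
2. the same pairs $(h',z)$ are possible when $a$ is performed in $(x,h)$ and in $(\tilde x,h)$.

The preconditions are *strict* if item 2 holds for the triples $(x',h',z)$.

Item 1 is condition (8) of WKD. Their condition (9), read jointly over all the variables it lists, gives strict preconditions. The probabilities of the outcomes may differ from node to node.

**Definition 2** (Relevant Action). An action is *relevant* for $b$ if there is a belief similar to $b$ in which the action is applicable and at least one of the following holds:

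1. the distribution of the observation differs between two possible states;
2. the action can change the hidden value;
3. the action can change the node, and the new node is not certain;
4. the belief is a goal belief.

Similar beliefs thus have the same relevant actions. An action that is applicable but irrelevant moves the node deterministically and changes neither the hidden value nor its distribution.

These moves form the *support graph* $\mathcal G_b$ on $\mathcal X$. It has an edge from $x$ to $x'\ne x$ for each action that is irrelevant for $b$, is available at $x$, and takes $(x,\mu_b)$ to $(x',\mu_b)$. The graph depends only on the support of $\mu_b$. As usual, a path repeats no node and may be empty.

**Definition 3** (Macro Action). Let $a$ be relevant for $b$. A *macro action* of $a$ in $b$ is a path in $\mathcal G_b$ from $x_b$ to a node of $\mathrm{Pre}(a)$, followed by $a$. A *selection strategy* $T$ picks one such macro action for every $b$ and $a$ for which one exists. The set it picks in $b$ is $\mathcal A_T(b)$.

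The observation of a macro action is that of its last action, and its cost is the sum of the costs of its parts. Equation (1) holds for macro actions too.

**Lemma 1** (Same Outcomes). Consider macro actions of the same action $a$ in two similar beliefs, both started from the same possible hidden value $h$. Then one performs $a$ in a goal state iff the other does, and the same pairs $(h',z)$ are possible for both. Consequently the two macro actions have the same possible observations, and each observation leads to similar beliefs.

*Proof.* Both paths preserve $h$ and end in $\mathrm{Pre}(a)$, so Definition 1 gives the first claim. For the second, take the union of the possible pairs $(h',z)$ over all possible $h$. □

Now let $V_\pi(b_0)<\infty$, and let $b$ be a belief that $\pi$ reaches. Until $\pi$ performs a relevant action, it only moves in $\mathcal G_b$, through non-goal beliefs. It cannot repeat a node, because it would then cycle forever at positive cost. So $\pi$ is itself a policy of macro actions, with paths of its own choosing. We write $a_b$ for the relevant action it performs next from $b$, and $b^z$ for the belief that results when this action gives observation $z$.

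A *run* is a possible finite sequence of macro actions and observations starting in $b_0$. A *replay* of a run of $\pi$ is a run with the same relevant actions and observations, but with any paths. By Lemma 1 and induction, a run and its replay end in similar beliefs.

**Definition 4** (No Dead Ends). The policy $\pi$ has *no dead ends* if, whenever a run of $\pi$ ends in $b$ and a replay of it ends in $\beta$, there is a path in $\mathcal G_\beta$ from $x_\beta$ to $\mathrm{Pre}(a_b)$.

For an optimal $\pi$, this is the requirement that WKD introduce their condition (11) to express. The Examples section compares the two.

**Theorem 1** (Completeness). In the setting of Definitions 1–3, suppose that $V_\pi(b_0)<\infty$ and that $\pi$ has no dead ends. Then for every selection strategy $T$ there is a policy $\pi'$ with $V_{\pi'}(b_0)<\infty$ such that $\pi'(\beta)\in\mathcal A_T(\beta)$ in every belief $\beta$ that it reaches.

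*Proof.* Say that $b$ *guides* $\beta$ if some run of $\pi$ ends in $b$ and has a replay ending in a belief with the same support in $\mathcal S$ as $\beta$. In particular, $b_0$ guides itself.

If $b$ guides $\beta$, then $T$ generates a macro action $m$ of $a_b$ in $\beta$, because there are no dead ends. We call this *following* $b$. The same $m$ extends the replay, and by (1) the next support depends only on the current support, $m$ and $z$. Hence $b^z$ guides $\beta^z=f(\beta,m,z)$ for every possible $z$.

*Distances.* Let $\beta$ have a guide, and let $s=(x_\beta,h)$ be possible in $\beta$. Put $d(\beta,s)=0$ if $s$ is a goal state. Otherwise let $d(\beta,s)$ be the least $k\ge1$ such that, for some guide $b$, the policy $\pi$ started in $b$ with hidden value $h$ can perform its $k$th relevant action in a goal state.

Such a $k$ exists, since $V_\pi(b)<\infty$, $\mu_b(h)>0$, and goal states are absorbing. Moreover, $d(\beta,s)$ depends only on $s$ and the support of $\beta$, so it is bounded by a constant $D$.

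Let $p$ be the least positive value of $P(s',z\mid s,a)$. If $d(\beta,s)=k\geq1$ and we follow a guide $b$ attaining this value, then

$$\text{from }s\text{, with probability at least }p\text{, the outcome }(s',z)\text{ has }d(\beta^z,s')\le k-1.\tag{2}$$

Indeed, if $k=1$, Lemma 1 shows that $m$ performs $a_b$ in a goal state. If $k>1$, take an execution of $\pi$ that attains $k$, and let $(h',z)$ be the outcome of its first relevant action. By Lemma 1 this outcome is possible for $m$ from $s$, so it has probability at least $p$. As $b^z$ guides $\beta^z$, the rest of that execution gives $d(\beta^z,s')\le k-1$.

*The policy.* Put $\varepsilon=p/(2|\mathcal S|)$, and give each state $s$ possible in $\beta$ the weight

$$w(s)=\beta(s)\,\varepsilon^{d(\beta,s)}.$$

In $\beta$, let $\pi'$ choose a non-goal state $s^*$ of largest weight and follow a guide attaining $d(\beta,s^*)$. In a goal belief, let it follow any guide. Every belief that $\pi'$ reaches has a guide, so its other values do not matter.

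*The cost.* Let $\Phi(\beta)\in[0,1]$ be the total weight. Write $\Phi(\beta)=g+r$, where $g$ is the probability of the goal states and $r$ is the weight of the others. For $m=\pi'(\beta)$, Bayes' rule (1) gives

$$\sum_z\tau(\beta,m,z)\,\Phi(\beta^z)=\sum_{s,s',z}\beta(s)\,P(s',z\mid s,m)\,\varepsilon^{d(\beta^z,s')}\ \ge\ g+2r.$$

To see the inequality, note that the goal states $s$ contribute $g$. If there is a non-goal state, then by (2) the state $s^*$ alone contributes at least $p\,w(s^*)/\varepsilon=2|\mathcal S|\,w(s^*)\ge2r$. So the expected increase of $\Phi$ is at least $r$, and $r\ge\varepsilon^D(1-g)$.

A macro action costs at most $C=|\mathcal X|\max c$, and it costs nothing from a goal state. Therefore

$$\bar c(\beta,m)\ \le\ C(1-g)\ \le\ C\varepsilon^{-D}\Big(\sum_z\tau(\beta,m,z)\,\Phi(\beta^z)-\Phi(\beta)\Big).$$

Take expectations and sum over the first $n$ steps of $\pi'$. The right side telescopes to at most $C\varepsilon^{-D}$, since $0\le\Phi\le1$. Letting $n\to\infty$ gives $V_{\pi'}(b_0)\le C\varepsilon^{-D}$. □

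**Corollary 1.** If the preconditions are strict and $V^*(b_0)<\infty$, then the conclusion of Theorem 1 holds, with no assumption on dead ends.

*Proof.* Take any $\pi$ of finite cost. With strict preconditions, Lemma 1 holds for the triples $(x',h',z)$, so every replay ends at the same node as its run. The path that $\pi$ takes next is then available to the replay. Hence $\pi$ has no dead ends. □

## Examples

Two examples show why we read the hypotheses as we do. They are not needed for the proof.

For a run of an optimal policy with relevant actions $a_1,a_2,\dots$ and observations $z_1,z_2,\dots$, WKD put $\mathcal N_1=\mathrm{Pre}(a_1)$. The set $\mathcal N_{i+1}$ consists of the nodes of $\mathrm{Pre}(a_{i+1})$ that can be reached from every node of $\mathcal N_i$ by a path beginning with $a_i$ and $z_i$. Condition (11) asks that these sets be nonempty. WKD explain that the paths through these sets represent all the paths that macro actions can take. Their proof uses (11) only to conclude that the next macro action exists, which is Definition 4.

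In both examples, $h$ is a uniform bit, the initial node is 0, and $T$ selects shortest paths. The node *win* is the goal and the node *lose* is a trap, and each has only an idle action. All costs outside the goal are 1.

**Correlated outcomes.** The nodes are 0, 1, *win* and *lose*, and the node is always observed. The action *move* takes 0 to 1. Three more actions are available at both 0 and 1, and each redraws $h$ uniformly:

- *sense* goes to node 0 and reports a bit. This bit is the new $h$ if *sense* is performed at node 1, and an independent fair bit if it is performed at node 0.
- *guess*$_j$, for $j\in\{0,1\}$, goes to *win* if the old $h$ equals $j$, and to *lose* otherwise.

Each single variable has the same distribution whether these actions are performed at 0 or at 1. Read variable by variable, the definition of WKD therefore accepts $\{0,1\}$ as their precondition.

The optimal policy moves, senses and guesses, at cost 3. Every replay can be continued, and (11) holds with $\mathcal N_1=\mathcal N_2=\{0,1\}$ and $\mathcal N_i=\{\textit{win}\}$ thereafter. But no generated macro action contains *move*. So $h$ is never learned, any guess loses with probability 1/2, and every macro policy has infinite cost.

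The test for relevance must be joint as well. Let *sense* instead change nothing and report two fair bits whose sum modulo 2 is $h$. Each bit alone is uninformative, so a variable-by-variable test declares *sense* irrelevant. It is then never generated, although every solution needs it.

**Paths that leave the sets.** The nodes are $0,0',1,2$, *win* and *lose*, and observations carry no information. Action $a$ takes 0 to 1 and $0'$ to 2. Action *move* takes 1 to 2. Action $a'$ takes 1 to *lose* and 2 to *win*. Both $a$ and $a'$ redraw $h$ and are therefore relevant. Definition 1 holds, but the preconditions are not strict.

The optimal policy performs $a$, *move*, $a'$. The sets $\mathcal N_1=\{0,0'\}$, $\mathcal N_2=\{2\}$ and $\mathcal N_i=\{\textit{win}\}$ for $i\ge3$ are nonempty. Yet $T$ performs $a'$ at node 1, outside $\mathcal N_2$, and loses. Without strictness, therefore, (11) must be taken together with the explanation that the sets account for all macro paths.

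## Related Work

The theorem, the macro actions, and the idea of imitating the relevant actions of a given policy are due to WKD. Our Lemma 1 corresponds to their Lemma 2. We know of no other published proof of their theorem. Kemisetti, Shperberg, and Sung (2026) also cut a policy into macro actions, in a finite-horizon setting where the replacement preserves costs and observation probabilities exactly.

It is well known that almost-sure reachability in a POMDP depends only on supports (see, e.g., Baier, Größer, and Bertrand 2012). The closest argument to ours is that of Chatterjee et al. (2016). They bound the optimal cost by playing all allowed actions uniformly at random and analyzing a finite Markov chain on pairs of a state and a support. Our use of such pairs comes from this line of work. Following that route here would require a simulation argument, the Markov chain analysis, and a result such as that of Strauch (1966) to recover a deterministic policy on beliefs. Acting for the heaviest state replaces the last two steps with one inequality.

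A bounded integer that decreases with probability bounded away from zero is the variant of McIver and Morgan (2005). Exponential potentials are a standard tool of drift analysis (Hajek 1982). We apply these ideas to each possible state and sum over the belief.

## Discussion

The table summarizes the status of Theorem 2 of WKD under the readings considered above.

| Conditions on actions | Hypothesis on dead ends | Status |
|---|---|---|
| Joint, over all variables listed by WKD | None needed | True (Corollary 1) |
| Joint, fully observable variables exempt | Definition 4 | True (Theorem 1) |
| Joint, fully observable variables exempt | Only $\mathcal N_i\neq\emptyset$ | False (second example) |
| Variable by variable | Either form | False (first example) |

The joint reading asks for nothing beyond what the original argument relies on. Definition 1 is what Lemma 2 of WKD asserts for beliefs concentrated on one state. The joint test in Definition 2 gives their assertion that irrelevant actions preserve the hidden distribution.

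Like the original theorem, our result concerns solvability only. The bound $C\varepsilon^{-D}$ can be very large, and we do not claim that $\pi'$ is close to optimal.

## Conclusion

Under joint conditions on outcomes, macro actions preserve finite expected cost for every selection strategy, provided that there are no dead ends. With strict preconditions this proviso holds automatically. The proof needs only a bounded distance for each possible state, a policy that acts for the heaviest non-goal state, and a telescoping sum.
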